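# Fast deterministic equilibrium selection in large monotone games is exponentially sensitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a monotone game, the variational equilibrium closest to a reference strategy is a 1-Lipschitz function of that reference. We prove that fast deterministic algorithms cannot inherit this regularity. Consider games on the unit ball with a monotone, 1-Lipschitz pseudogradient. Suppose that an algorithm uses $K\ge1/\varepsilon$ pseudogradient evaluations and always returns a point with residual at most $\varepsilon\le 1/20$, whose distance to the reference is at most three times the optimal one, plus $\varepsilon$. If the number of agents is large enough, then its worst-case Lipschitz constant with respect to the reference is at least $\frac1{32}\exp(c_*/(\varepsilon^2K))$, for an absolute constant $c_*>0$. For $K\ge24/\varepsilon$, an anchored extragradient method with small steps matches the exponent up to a constant factor. Thus $O(1/\varepsilon)$ evaluations force exponential sensitivity, and bounded sensitivity costs $\Theta(1/\varepsilon^2)$ evaluations.

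**Index Terms:** Equilibrium selection, monotone games, oracle complexity, incremental stability

## I. Introduction

*Motivation:* Benenati, Ananduta and Grammatico [1] compute an optimal generalized Nash equilibrium (GNE) by pairing the hybrid steepest descent method (HSDM) [2] with a splitting operator. For cocoercive games with affine constraints, they use a forward-backward operator, which is nonexpansive. For monotone games, they use the forward-backward-forward (FBF) operator [3], which is only quasi-nonexpansive. That property controls the distance from an iterate to an equilibrium, but not the distance between two runs.

The distinction matters when the selection criterion varies. A basic example in [1] is the equilibrium closest to a reference strategy. It is a projection onto a convex set, so it is 1-Lipschitz in the reference. If the algorithm runs in a feedback loop, or is differentiated with respect to the reference, the relevant gain is instead the Lipschitz constant of the *computed* point. We call this constant the sensitivity.

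*Speed and sensitivity:* In cocoercive games, the HSDM reaches residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations and has sensitivity at most one ([4] and Remark 2). In monotone games, $O(1/\varepsilon)$ evaluations also suffice to reach residual $\varepsilon$ [5]–[7], and complexity bounds for selection are known [8]. We ask whether some replacement for FBF combines this speed with moderate sensitivity.

Earlier negative results concern particular methods. The extragradient operator need not be nonexpansive [9], some explicit Runge–Kutta methods are contractive for no step size [10], [11], and Nesterov's method is exponentially sensitive to its initial point [12]. The trade-off in [13] concerns a different notion, stability under replacement of a data point.

The closest work is that of Zhang, Yang, Karbasi and He [14], in the reproducibility framework of [15]. For convex-concave problems, with accuracy measured by the duality gap, they prove bounded amplification of initial errors for gradient descent-ascent, at cost $O(1/\varepsilon^2)$. For extragradient, at cost $O(1/\varepsilon)$, their bound on the amplification of small errors is $\exp(O(1/\varepsilon))$. They also obtain bounded amplification at nearly optimal cost for errors of a *prescribed* size $\delta$, by solving regularized problems to an accuracy that depends on $\delta$. These results do not determine what is possible uniformly in $\delta$.

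*Contributions:* We settle this question for deterministic algorithms and monotone Lipschitz games on the unit ball, with no bound on the number of agents and with selection up to a factor of three. For sensitivity $\Lambda$ between $2$ and $\exp(c_*/(12\varepsilon))$, the optimal number of evaluations is

$$\Theta\!\left(\frac1{\varepsilon^2\ln\Lambda}\right).$$

Hence even polynomial sensitivity saves only a logarithmic factor over $1/\varepsilon^2$. For selection that is optimal up to an additive $\varepsilon$, our bounds match up to a factor $\ln^2(1/\varepsilon)$.

The lower bound is the main contribution. It needs no linear-span, symmetry or continuity assumption on the query rules, so it covers line searches, restarts, auxiliary variables and rounding. Its proof uses the classical polynomial description of first-order methods [16] and random rotations [17]. The additional step is to place two nearby runs in one monotone game, in such a way that each evaluation contributes an independent variable to the polynomial describing their difference. The upper bounds use known algorithms with small steps.

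*Paper organization:* Section II gives two technical lemmas. Section III defines the model and states the lower bound, and Section IV gives the matching algorithms. Section V illustrates the mechanism. The longer proofs are in the appendices.

## II. Mathematical preliminaries

*Notation:* All spaces are Euclidean. We write $\mathbb B$ for the closed unit ball, $\operatorname{proj}_C$ for the projection onto a closed convex set $C$, and $\mathrm N_C$ for its normal cone. For $Q\succ0$, $\langle x,y\rangle_Q=\langle x,Qy\rangle$, with norm $\|\cdot\|_Q$.

*Operator theoretic facts:* A map $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. A locally Lipschitz map is monotone and $L$-Lipschitz exactly when, almost everywhere, its Jacobian has positive semidefinite symmetric part and norm at most $L$. Both properties therefore survive if we replace the map, inside a ball, by another such map with the same boundary values. We also use Kirszbraun's theorem [18]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

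For $\mu\in(0,1]$, let $\mathcal M_\mu$ be the set of matrices $M$ with $\|M\|\le2$ and $\langle Mx,x\rangle\ge\frac\mu4\|x\|^2$ for all $x$. The first lemma changes a Jacobian near one point.

**Lemma 1.** *Let $M\in\mathcal M_\mu$, $M'\in\mathcal M_\mu\cup\{0\}$, $R>0$ and $\vartheta=\frac12\exp(-16/\mu)$. There is a monotone, 3-Lipschitz map that equals $Mx$ for $\|x\|\ge R$ and $M'x$ for $\|x\|\le\vartheta R$.*

*Proof.* See Appendix A. ∎

The second lemma produces the exponent in the lower bound.

**Lemma 2.** *Let $\mu\in(0,1]$, $K\ge1/\mu$ and $A:=1/(6\mu^2K)\ge1$. Let $P$ be a polynomial and $B,E\ge0$, with*

$$|P(s)|\le B\,\mathrm e^{K|s|^2/2}\ \ \forall s\in\mathbb C,\qquad \frac\mu\pi\int_{-1}^1|P(\mathrm iy)|^2\,dy\le E^2 .$$

*Then $|P(-\mu)|\le 2E/\mu+4B\,\mathrm e^{-A}$.*

*Proof.* See Appendix A. ∎

## III. Sensitivity of equilibrium selection

### A. Generalized Nash equilibrium problem

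Each of $N$ agents chooses $x_i\in[-1,1]$ to minimize a cost $f_i(x)$, subject to the shared constraint $\sum_i x_i^2\le1$. The collective feasible set is therefore $\mathbb B$.

**Assumption 1.** The pseudogradient $F=(\partial f_i/\partial x_i)_{i=1}^N$ is monotone and 1-Lipschitz on $\mathbb R^N$.

Let $\mathcal F_N$ be the set of monotone, 1-Lipschitz maps on $\mathbb R^N$. Every $F\in\mathcal F_N$ is the pseudogradient of such a game: take $f_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$, which is convex and continuously differentiable in $x_i$.

The variational GNEs form the nonempty, closed, convex set $S_F=\operatorname{zer}(F+\mathrm N_{\mathbb B})$. They are the zeros of the residual

$$\operatorname{res}_F(x)=\|x-\operatorname{proj}_{\mathbb B}(x-F(x))\|.$$

Since projections are nonexpansive, $\operatorname{res}_F$ is 3-Lipschitz, and $\operatorname{res}_F(x)\le\|g\|$ for every $g\in(F+\mathrm N_{\mathbb B})(x)$.

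### B. Selection algorithms

Given a reference $z\in\mathbb B$, the selection problem is to minimize $\|x-z\|$ over $S_F$. The constraints are known, while $F$ is accessed through evaluations.

**Definition 1.** An *algorithm with $K$ evaluations* is a list of Borel maps

$$y_l=y_l(z,v_1,\dots,v_{l-1})\in\mathbb R^N,\qquad l=1,\dots,K+1,$$

the last of which takes values in $\mathbb B$. On the game $F$, it receives $v_l=F(y_l)$ for $l\le K$ and outputs $T_F(z)=y_{K+1}$. Its *sensitivity* is

$$\Lambda=\sup_{F\in\mathcal F_N}\ \sup_{z\ne z'\in\mathbb B}\frac{\|T_F(z)-T_F(z')\|}{\|z-z'\|}.$$

The maps may depend on $N$, $K$ and the target accuracy. Multipliers, consensus variables and communication count as free internal computation. An algorithm that stops early can be padded with unused evaluations.

**Definition 2.** An algorithm is an *$\varepsilon$-selector* if, for all $F\in\mathcal F_N$ and $z\in\mathbb B$,

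$$\operatorname{res}_F(T_F(z))\le\varepsilon,\qquad \|T_F(z)-z\|\le3\operatorname{dist}(z,S_F)+\varepsilon. \tag{1}$$

It is *$\varepsilon$-optimal* if (1) holds with $1$ in place of $3$.

Some selection requirement is essential, since an algorithm that ignores $z$ has sensitivity zero. Allowing the factor $3$ makes the lower bound stronger.

### C. Lower bound

**Theorem 1.** *Let $c_*=1/(6\cdot1600^2)$. For every $\varepsilon\in(0,1/20]$ and integer $K\ge1/\varepsilon$, there is $N_0(\varepsilon,K)$ such that, for $N\ge N_0$, every $\varepsilon$-selector with $K$ evaluations has sensitivity*

$$\Lambda\ge\frac1{32}\exp\!\left(\frac{c_*}{\varepsilon^2K}\right).$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof gives a very large $N_0$, and the two references that witness the bound are very close. Some closeness is unavoidable. By (13) below, Algorithm 2 with $h=1/4$ is, after $n$ iterations, within $2\exp(-n\varepsilon/32)$ of a nonexpansive function of $z$. Perturbations above that size are amplified by a bounded factor, as in [14].

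## IV. Algorithms that attain the bound

### A. Monotone games

Algorithm 1 is the fast extragradient method [6] in its constrained form [7]. The update of $u_k$ is an HSDM step for $\frac12\|x-z\|^2$ with step size $1/(k+1)$.

**Algorithm 1.** Set $x_0=z$ and $g_0=0$. For $k=0,\dots,n-1$, with $\theta_k=k/(k+1)$, compute

$$\begin{aligned}
u_k&=\theta_kx_k+(1-\theta_k)z,\qquad y_k=u_k-\theta_khg_k,\\
x_{k+1}&=\operatorname{proj}_{\mathbb B}(u_k-hF(y_k)),\\
g_{k+1}&=F(x_{k+1})-F(y_k)+(u_k-x_{k+1})/h.
\end{aligned}$$

Return $x_n$.

Algorithm 2 applies FBF [3] to the Tikhonov-regularized game, in the spirit of [8], [14].

**Algorithm 2.** Set $x_0=z$, $\beta=\varepsilon/4$ and $F_z(x)=F(x)+\beta(x-z)$. For $k=0,\dots,n-1$, compute

$$y_k=\operatorname{proj}_{\mathbb B}(x_k-hF_z(x_k)),\qquad x_{k+1}=y_k-h(F_z(y_k)-F_z(x_k)).$$

Return $\operatorname{proj}_{\mathbb B}(x_n)$.

**Theorem 2.** *Let $N\ge1$, $\varepsilon\in(0,1/20]$, $\ell=\ln(12/\varepsilon)$ and $n=\lfloor K/2\rfloor$.*

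*(i) If $K\ge24/\varepsilon$, then Algorithm 1 with $h=4/(\varepsilon n)$ is an $\varepsilon$-selector with $K$ evaluations, and $\Lambda\le\exp(264/(\varepsilon^2K))$.*

*(ii) If $K\ge96\ell/\varepsilon$, then Algorithm 2 with $h=8\ell/(\varepsilon n)$ is $\varepsilon$-optimal with $K$ evaluations, and $\Lambda\le\sqrt2\exp(3072\,\ell^2/(\varepsilon^2K))$.*

*Proof.* See Appendix C. ∎

Let $K^\star(\varepsilon,\Lambda)$ be the least $K$ such that, for every $N$, there is an $\varepsilon$-selector with $K$ evaluations and sensitivity at most $\Lambda$.

**Corollary 1.** *If $\varepsilon\in(0,1/20]$ and $2\le\Lambda<\exp(c_*/(12\varepsilon))$, then*

$$\frac{c_*}{6\,\varepsilon^2\ln\Lambda}\le K^\star(\varepsilon,\Lambda)\le\left\lceil\frac{264}{\varepsilon^2\ln\Lambda}\right\rceil .$$

*Proof.* The right-hand side exceeds $24/\varepsilon$, so Theorem 2(i) gives the upper bound. Next, $\ln(32\Lambda)\le6\ln\Lambda$. If $K^\star<1/\varepsilon$, pad the algorithms to $\lceil1/\varepsilon\rceil\le2/\varepsilon$ evaluations. Theorem 1 then gives $6\ln\Lambda\ge c_*/(2\varepsilon)$, which is excluded. Hence $K^\star\ge1/\varepsilon$, and Theorem 1 gives the lower bound. ∎

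**Remark 2 (cocoercive games).** Suppose that $\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2$ for all $x,y$. Then $\mathcal T=\operatorname{proj}_{\mathbb B}\circ(\mathrm{Id}-F)$ is nonexpansive. The HSDM iterates $x_0=z$, $x_{k+1}=\frac{k+1}{k+2}\mathcal T(x_k)+\frac1{k+2}z$ satisfy $\|x_k-\mathcal T(x_k)\|\le2\operatorname{dist}(z,S_F)/(k+1)$ by [4]. By induction, $z\mapsto x_k$ is nonexpansive and fixes $S_F$. Thus (1) holds on this class with $\lceil4/\varepsilon\rceil$ evaluations and sensitivity at most one. At bounded sensitivity, monotone games therefore cost the square of cocoercive ones.

### B. Online tracking

Consider a fixed game and a time-varying reference $z_t\in\mathbb B$, a special case of the tracking problem in [1, Sec. V]. A *tracker* is a causal, deterministic, Borel procedure with a fixed initial state, which makes $K$ evaluations per time step and outputs $x_t\in\mathbb B$.

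**Corollary 2.** *Let $\varepsilon$ and $\Lambda$ be as in Corollary 1. Suppose that for every $N$ there is a tracker with the following properties for all $F\in\mathcal F_N$. For every constant reference, its output after $t_0$ steps satisfies (1). For any two reference sequences, $\sup_t\|x_t-x_t'\|\le\Lambda\sup_t\|z_t-z_t'\|$. Then*

$$t_0\ge \frac{c_*}{6K\varepsilon^2\ln\Lambda}.$$

*Proof.* With a constant reference, the first $t_0$ steps form an $\varepsilon$-selector with $Kt_0$ evaluations and sensitivity at most $\Lambda$. ∎

## V. Illustrative example

This section is not used in the proofs. When the constraints are inactive, an FBF step is $x\mapsto x-hF(x-hF(x))$. Its Jacobian is $I-hJ_2(I-hJ_1)$, where $J_1,J_2$ are the Jacobians of $F$ at the two query points.

Let $J$ be the planar rotation by a right angle. If $J_1=J_2=J$, as in an affine game, the squared gain is $1-h^2+h^4$, which is below one for $h<1$. If $J_1=-J$ and $J_2=J$, it is $1+3h^2+h^4$. The second evaluation cancels the expansion only when both evaluations see nearly the same Jacobian, and Lemma 1 shows that Assumption 1 does not enforce this.

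Progress along a direction in which $F$ has slope $\varepsilon$ requires $Kh$ of order $1/\varepsilon$. The accumulated gain $\exp(\Theta(Kh^2))$ then has the exponent in Theorem 1.

## VI. Conclusion

For deterministic selection in large monotone games, the product of the number of evaluations and the logarithm of the sensitivity must be of order at least $\varepsilon^{-2}$, throughout the range of Corollary 1. Reducing the step size of an anchored extragradient method attains this bound. No replacement for FBF can therefore give monotone games both the speed and the regularity available in cocoercive ones. The lower bound does not cover randomized algorithms, moderate numbers of agents, or subclasses such as zero-sum games.

## Appendix A: Proofs of Section II

### A. Proof of Lemma 1

Suppose first that $M'\in\mathcal M_\mu$. Let $\chi(t)$ be $\frac\mu{16}\ln(R/t)$ clipped to $[0,1]$, with $\chi(0)=1$, and consider

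$$x\mapsto Mx+\chi(\|x\|)(M'-M)x.$$

Almost everywhere, its Jacobian is a convex combination of $M$ and $M'$ plus a term of norm at most $\frac\mu{16}\|M'-M\|\le\frac\mu4$. The map is thus monotone and 3-Lipschitz. It equals $Mx$ for $\|x\|\ge R$ and $M'x$ for $\|x\|\le2\vartheta R$.

For $M'=0$, apply this construction with the identity in place of $M'$. On $2\vartheta R\,\mathbb B$, then replace $x$ by $2(x-\operatorname{proj}_{\vartheta R\mathbb B}x)$. This map is monotone and 2-Lipschitz, has the same boundary values, and vanishes on $\vartheta R\,\mathbb B$. ∎

### B. Proof of Lemma 2

Let $g(s)=P(s)\exp(Ks^2+s/\mu)$. Then $|P(-\mu)|\le\mathrm e\,|g(-\mu)|$ and

$$|g(x+\mathrm iy)|\le B\exp\left(\tfrac32Kx^2+x/\mu-\tfrac12Ky^2\right).$$

Put $r=1/(3\mu K)=2A\mu\ge2\mu$. Cauchy's formula on the strip $-r\le\operatorname{Re}s\le0$, justified by the decay in $y$, gives

$$2\pi|g(-\mu)|\le\int_{\mathbb R}\frac{|g(\mathrm iy)|}{|\mu+\mathrm iy|}\,dy+\frac2r\int_{\mathbb R}|g(-r+\mathrm iy)|\,dy .$$

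On $|y|\le1$, we have $|g(\mathrm iy)|\le|P(\mathrm iy)|$. By Cauchy–Schwarz and $\int_{\mathbb R}(\mu^2+y^2)^{-1}dy=\pi/\mu$, this part of the first integral is at most $\pi E/\mu$.

The rest of the first integral is at most $2B\int_1^\infty y\,\mathrm e^{-Ky^2/2}dy\le2B\mathrm e^{-K/2}\le2B\mathrm e^{-A}$, because $K\ge1/\mu$.

Finally, $\frac32Kr^2-r/\mu=-A$ and $Kr^2=2A/3\ge2/3$. The second term is therefore at most $2\sqrt{3\pi}\,B\mathrm e^{-A}$. The claim follows from $\mathrm e/2<2$ and $\mathrm e(2+2\sqrt{3\pi})/(2\pi)<4$. ∎

## Appendix B: Proof of Theorem 1

We first run the algorithm against an adversary that has finitely many possible records. We then find two nearby runs with the same record and build one game consistent with both. Comparing their outputs gives a polynomial to which Lemma 2 applies.

### A. Reductions

Set $\mu=1600\varepsilon$, $\rho=1/20$ and $A=1/(6\mu^2K)$. We must prove $\Lambda\ge\mathrm e^A/32$, and we may assume $\Lambda<\infty$.

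Applying (1) to $F=0$ and two antipodal unit references gives $\Lambda\ge1-\varepsilon\ge0.95$. This settles the case $A<1$. From now on $A\ge1$, so $\mu^2\le1/6$. Also $K\ge1/\mu$.

We next reduce to bounded queries. Let $G$ be monotone and 3-Lipschitz on $\mathbb R^N$, with $G(0)=0$. Let $\chi(t)$ be $1-\frac12\ln(t/2)$ clipped to $[0,1]$, with $\chi(0)=1$, and put

$$F(x)=\tfrac19\big[\chi(\|x\|)G(x)+3(x-\operatorname{proj}_{\mathbb B}x)\big]. \tag{2}$$

In the Jacobian of the bracket, the derivative of $\chi$ contributes a term of norm at most $3/2$, and only where $\|x\|\ge2$. There, the Jacobian of $3(x-\operatorname{proj}_{\mathbb B}x)$ is at least $\frac32I$. So the bracket is monotone and $\frac{15}2$-Lipschitz, and $F\in\mathcal F_N$.

On $\mathbb B$ we have $F=G/9$, and outside $15\mathbb B$ the map $F$ does not depend on $G$. We may thus regard the algorithm as querying $G$ at points of $15\mathbb B$, after replacing any other query by an unused query at $0$.

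### B. An adversary with finitely many records

*The model space.* On real polynomials in $s$, define

$$\langle P,\tilde P\rangle=C_\mu\int_{-1}^1\frac{P(\mathrm iy)\overline{\tilde P(\mathrm iy)}}{\mu^2+y^2}\,dy .$$

This inner product is real by symmetry. We choose $C_\mu\ge\mu/\pi$ so that the constant polynomial $\mathbf 1$ has norm one. Multiplication by $s$ is skew-symmetric and has norm at most one.

Let $\mathcal P$ be the subspace of polynomials of degree at most $K+1$. Let $\mathcal H=\mathcal P\oplus\mathbb R^K$, of dimension $m=2K+2$, and let $\xi_1,\dots,\xi_K$ be the standard basis of the second summand. Define $J$ on $\mathcal P$ as multiplication by $s$ followed by orthogonal projection onto $\mathcal P$, and let $J=0$ on $\mathbb R^K$. Then $J$ is skew-symmetric and $\|J\|\le1$. Put $M=\mu I+J$. We have $\|M\|\le\sqrt{1+\mu^2}\le1.09$, and

$$MP=(\mu+s)P,\qquad\|MP\|^2\ge\frac\mu\pi\int_{-1}^1|P(\mathrm iy)|^2dy\qquad\text{if }\deg P\le K. \tag{3}$$

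*Scales.* With $\vartheta$ from Lemma 1, define

$$\gamma=\frac{\mu}{2^{K+2}},\qquad\Gamma(R)=\Big(1+\frac{36}{\gamma R}\Big)^K,\qquad\tau(R)=\frac{\vartheta R}{240\,\Gamma(R)},$$

$$R_0=\frac\varepsilon5,\qquad R_{i+1}=\frac{\vartheta\,\tau(R_i)R_i}{16},\qquad\eta=R_{2^K}.$$

The sequence $(R_i)$ is decreasing. For each subspace $W\subseteq\mathcal H$, fix a finite $\eta$-net of $W\cap15\mathbb B$. Ties below are broken by fixed orderings. None of these choices depends on $N$ or on the algorithm.

*The adversary.* A *frame* is a pair $(\nu,U)$, where $\nu\in\mathbb R^N$ is a unit vector and $U:\mathcal H\to\nu^\perp$ is a linear isometry. Given a frame, run the algorithm with the reference

$$z=\tfrac12\nu+\rho\,U\mathbf 1 .$$

The adversary keeps centers $p_0,\dots,p_k\in\mathcal H$, offsets $o_j$, values $c_j=Mp_j+o_j$, and two integers $a<b$. Initially $k=0$, $p_0=o_0=0$, $a=0$ and $b=2^K$. Write $W_k=\operatorname{span}(\mathbf 1,c_1,\dots,c_k)$.

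On receiving $y_l$, with $l\le K$, it takes the net point $q_l$ of $W_k$ nearest to $\operatorname{proj}_{W_k}(U^\top y_l)$. Let $p_i$ be the center nearest to $q_l$, and let $d=(a+b)/2$.

1. If $\|q_l-p_i\|\le R_d$, it sets $j(l)=i$ and $b=d$.
2. Otherwise, it creates $p_{k+1}=q_l$ with $o_{k+1}=o_i+\gamma R_d\,\xi_{k+1}$. It sets $j(l)=k+1$ and $a=d$, and increases $k$ by one.

In both cases it answers $Uc_{j(l)}$. The output $y_{K+1}$ is rounded to a net point $q_{K+1}$ in the same way.

The *record* $(q_1,\dots,q_{K+1})$ is a Borel function of the frame, and it determines all centers, values and indices $j(l)$. It belongs to a finite set whose size $C_0$ depends only on $\varepsilon$ and $K$.

*Properties of a record.* Each query halves $b-a$, so at the end $b=a+1$. For the final value of $a$, write $R=R_a$, $\Gamma=\Gamma(R)$ and $\tau=\tau(R)$. Since $a$ never decreases and $b$ never increases,

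$$\|p_i-p_j\|>R\ \ (i\ne j),\qquad\|q_l-p_{j(l)}\|\le R_{a+1}\ \ (l\le K),\qquad\eta\le R_{a+1}. \tag{4}$$

We claim that $\|o_i-o_j\|\le\gamma(2^k-1)\|p_i-p_j\|$ for $i,j\le k$. Indeed, let $p_{k+1}$ be created with nearest center $p_i$. For $j\le k$, we have $R_d\le\|p_{k+1}-p_j\|$ and $\|p_i-p_j\|\le2\|p_{k+1}-p_j\|$, and the claim follows by induction. Consequently,

$$\|o_i-o_j\|\le\tfrac\mu4\|p_i-p_j\|,\qquad\|o_j\|\le K\gamma R_0\le R_0. \tag{5}$$

Taking $i=0$ gives

$$\langle c_j,p_j\rangle\ge\tfrac{3\mu}4\|p_j\|^2,\qquad\|c_j\|\le\tfrac65\|p_j\|\le18. \tag{6}$$

By induction, $W_{j-1}$ lies in the $M$-invariant space $\mathcal P\oplus\operatorname{span}(\xi_1,\dots,\xi_{j-1})$. Since $p_j\in W_{j-1}$, the $\xi_j$-coordinate of $c_j$ is at least $\gamma R$. Hence $\mathbf 1,c_1,\dots,c_k$ is a basis of the final space $W=W_k$.

### C. One variable for each center

Fix a record. Consider real polynomials in $\sigma_1,\dots,\sigma_K$ of degree at most one in each variable, with the Euclidean norm of their coefficients. Define a linear map $\Phi$ on $W$ recursively by

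$$\Phi\mathbf 1=1,\qquad\Phi c_j=(\mu+\sigma_j)\,\Phi p_j\qquad(j\ge1).$$

As $\Phi p_j$ involves only $\sigma_1,\dots,\sigma_{j-1}$,

$$\langle\Phi c_j,\Phi p_j\rangle=\mu\|\Phi p_j\|^2,\qquad\|\Phi c_j\|^2=(1+\mu^2)\|\Phi p_j\|^2. \tag{7}$$

To bound $\Phi$, write $w\in W_j$ as $w'+tc_j$ with $w'\in W_{j-1}$. Then $|t|\le\|w\|/(\gamma R)$ and $\|w'\|\le\|w\|+18|t|$. Also $\|\Phi c_j\|\le18\|\Phi|_{W_{j-1}}\|$. Thus $\|\Phi|_{W_j}\|\le(1+36/(\gamma R))\|\Phi|_{W_{j-1}}\|$, and so $\|\Phi\|\le\Gamma$.

For $w\in W$, let $P_w(s)=(\Phi w)(s,\dots,s)$, which has degree at most $K$. It has three properties.

- **(P1)** $P_w$ is the $\mathcal P$-component of $w$. This follows by induction from (3), since the offsets have no $\mathcal P$-component.
- **(P2)** $P_w(-\mu)$ is the coefficient of $\mathbf 1$ when $w$ is written in the basis $\mathbf 1,c_1,\dots,c_k$, because $P_{c_j}(-\mu)=0$.
- **(P3)** By Cauchy–Schwarz, $|P_w(s)|\le\|\Phi w\|(1+|s|^2)^{K/2}\le\|\Phi w\|\,\mathrm e^{K|s|^2/2}$ for all $s\in\mathbb C$.

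Extend $\Phi$ by zero on $W^\perp$ and set $Q=I+\Phi^\top\Phi$. Then $I\preceq Q\preceq2\Gamma^2I$ and $\|\mathbf 1\|_Q^2=2$. By (6) and (7),

$$\langle c_j,p_j\rangle_Q\ge\tfrac{3\mu}4\|p_j\|_Q^2,\qquad\|c_j\|_Q\le\tfrac65\|p_j\|_Q. \tag{8}$$

### D. Two runs with the same record

Under the uniform distribution on frames, some record has probability at least $1/C_0$. Fix it, together with its $R,\Gamma,\tau,\Phi$ and $Q$.

Draw a uniform frame $(\nu,U_0)$. Given it, draw independent uniform isometries $Y_+,Y_-$ from $\mathcal H$ into the orthogonal complement of $\mathbb R\nu+U_0\mathcal H$. Put

$$U_\pm=U_0\big(I-\tfrac{\tau^2}2Q\big)^{1/2}+Y_\pm\big(\tfrac{\tau^2}2Q\big)^{1/2}.$$

These are isometries into $\nu^\perp$. The law of $(\nu,U_+,U_-)$ is orthogonally invariant, so each $(\nu,U_\pm)$ is a uniform frame. Let $z_\pm$ be the two references, and set $V=U_+\mathcal H+U_-\mathcal H$ and $V'=V\oplus\mathbb R\nu$. Using the values of the fixed record, define for $l\le K+1$

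$$y_l^\pm=y_l\big(z_\pm,U_\pm c_{j(1)},\dots,U_\pm c_{j(l-1)}\big).$$

Let $Z_l^\pm\subseteq V'$ be the span of the arguments in this expression. Consider three events:

- **(E1)** Both frames produce the fixed record.
- **(E2)** $Q':=\tau^{-2}(U_+-U_-)^\top(U_+-U_-)$ satisfies $\|Q'-Q\|\le\mu/8$.
- **(E3)** $\|(\operatorname{proj}_{V'}-\operatorname{proj}_{Z_l^\pm})y_l^\pm\|\le\eta$ for both signs and all $l\le K+1$.

Given $(\nu,U_0)$, the two frames are independent and identically distributed. By Jensen's inequality, (E1) has probability at least $1/C_0^2$.

Next, $Q'-Q=-\frac12Q^{1/2}(Y_+^\top Y_-+Y_-^\top Y_+)Q^{1/2}$, and the expected squared Frobenius norm of $Y_+^\top Y_-$ is $m^2/(N-m-1)$. So the probability of (E2) tends to one as $N\to\infty$.

For (E3), the map $\Pi=\operatorname{proj}_{V'}-\operatorname{proj}_{Z_l^\pm}$ is an orthogonal projection of rank at most $2m+1$, with range in $(Z_l^\pm)^\perp$. Condition on the arguments of $y_l^\pm$. The conditional law of $\Pi$ is invariant under all orthogonal maps that fix $Z_l^\pm$ pointwise. Its conditional mean is therefore a multiple of the projection onto $(Z_l^\pm)^\perp$, and taking traces gives

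$$\mathbb E\|\Pi y_l^\pm\|^2\le\frac{15^2(2m+1)}{N-K-1}.$$

So the probability of (E3) also tends to one.

These estimates are uniform over algorithms and over the finitely many records. For $N\ge N_0(\varepsilon,K)$, we can therefore fix an outcome in which all three events occur.

Write $\operatorname{proj}_{Z_l^\pm}y_l^\pm$ as $\alpha_l^\pm z_\pm$ plus a combination of earlier answers. It equals $\frac12\alpha_l^\pm\nu+U_\pm w_l^\pm$, where $w_l^\pm$ lies in the adversary's subspace at step $l$ and has coefficient $\rho\alpha_l^\pm$ on $\mathbf 1$. By (E1), (E3) and the definition of $q_l$,

$$\|\operatorname{proj}_Vy_l^\pm-U_\pm w_l^\pm\|\le\eta,\qquad\big|\langle y_l^\pm,\nu\rangle-\tfrac12\alpha_l^\pm\big|\le\eta,\qquad\|w_l^\pm-q_l\|\le2\eta. \tag{9}$$

Together with (4), this gives

$$\|\operatorname{proj}_Vy_l^\pm-U_\pm p_{j(l)}\|\le4R_{a+1}=\vartheta\tau R/4\qquad(l\le K). \tag{10}$$

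### E. One game for both runs

We construct a monotone, 3-Lipschitz map $G_V:V\to V$ that equals $U_\pm c_j$ within distance $\vartheta\tau R/4$ of $U_\pm p_j$, for all $j$ and both signs.

*Step 1: interpolate the first run.* Let $\tilde M=\mu I+U_+JU_+^\top$ on $V$. Then $\tilde M\in\mathcal M_\mu$ and $\tilde MU_+=U_+M$. Let $B_j\subset V$ be the ball of radius $R/4$ around $U_+p_j$, and define $H=U_+o_j$ on $B_j$.

By (4), points of $B_i$ and $B_j$ are at distance at least $\frac12\|p_i-p_j\|$. By (5), $H$ is then $\frac\mu2$-Lipschitz. Extend it to $V$ by Kirszbraun's theorem and compose it with the projection onto $R_0\mathbb B$, which leaves the prescribed values unchanged. The map $\tilde M+H$ is monotone and 2-Lipschitz. On $B_j$, it equals $U_+c_j+\tilde M(x-U_+p_j)$.

*Step 2: interpolate the second run.* Fix $j\ge1$, and put $u=(U_--U_+)p_j$ and $v=(U_--U_+)c_j$. By (E2) and $Q\succeq I$, we have $\frac{15}{16}Q\preceq Q'\preceq\frac{17}{16}Q$. By (8),

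$$\langle c_j,p_j\rangle_{Q'}\ge\Big(\frac{3\mu}4-\frac\mu8\cdot\frac65\Big)\|p_j\|_Q^2\ge\frac\mu4\|p_j\|_{Q'}^2,\qquad\|c_j\|_{Q'}\le2\|p_j\|_{Q'}.$$

Since $R<\|p_j\|\le15$ and $\frac14I\preceq Q'\preceq4\Gamma^2I$, it follows that

$$\lambda:=\frac{\langle u,v\rangle}{\|u\|^2}\ge\frac\mu4,\qquad\|v\|\le2\|u\|,\qquad\frac{\tau R}2<\|u\|\le30\Gamma\tau=\frac{\vartheta R}8. \tag{11}$$

With $v_\perp=v-\lambda u$, let

$$M_j=\lambda I+\frac{v_\perp u^\top-uv_\perp^\top}{\|u\|^2}.$$

This matrix has symmetric part $\lambda I$ and norm $\|v\|/\|u\|$, and it maps $u$ to $v$. In particular $M_j\in\mathcal M_\mu$.

By Lemma 1, we modify the map inside $B_j$ so that it equals $U_+c_j+M_j(x-U_+p_j)$ within distance $\vartheta R/4$ of $U_+p_j$. It now takes the value $U_\pm c_j$ at $U_\pm p_j$ for both signs.

*Step 3: flatten.* By (11), the two balls of radius $\tau R/4$ around $U_\pm p_j$ are disjoint and lie in the region where this affine formula holds. Apply Lemma 1 with $M'=0$ in each of them. Do the same in $B_0$, around $U_\pm p_0=0$. The resulting map $G_V$ has the required properties.

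All modifications take place inside the balls $B_j$ and preserve the values at their centers. They therefore change the map by at most $(3+2)R/4$. Since $\|H\|\le R_0$,

$$\|G_V(x)-\tilde Mx\|\le3R_0\qquad\forall x\in V. \tag{12}$$

Let $G=G_V\circ\operatorname{proj}_V$, which is monotone, 3-Lipschitz and zero at the origin, and define $F\in\mathcal F_N$ by (2). By (10), $G(y_l^\pm)=U_\pm c_{j(l)}$ for all $l\le K$. By induction on $l$, the two simulated runs are the actual runs on this game. Thus $T_F(z_\pm)=y_{K+1}^\pm$.

### F. Comparing the outputs

Put $x_\pm=T_F(z_\pm)$, $w=w_{K+1}^+$ and $P=P_w/\rho$. We estimate the three quantities in Lemma 2.

*Selection bounds $P(-\mu)$ from below.* Since $\nu\perp V$, we have $F(\nu/2)=0$, so $\operatorname{dist}(z_+,S_F)\le\rho$. By (1), $\|x_+-z_+\|\le3\rho+\varepsilon\le1/5$. Hence $\langle x_+,\nu\rangle\ge3/10$. By (P2), (9) and $\eta\le1/100$,

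$$P(-\mu)=\alpha_{K+1}^+\ge\tfrac35-2\eta\ge\tfrac12 .$$

*Accuracy bounds $P$ on the imaginary segment.* We have $\|x_+\|\le0.71$. By (1), $\operatorname{proj}_{\mathbb B}(x_+-F(x_+))$ is then an interior point of $\mathbb B$. It follows that $\|F(x_+)\|=\operatorname{res}_F(x_+)\le\varepsilon$, that is, $\|G(x_+)\|\le9\varepsilon$. By (9) and (12),

$$\|Mw\|=\|\tilde MU_+w\|\le9\varepsilon+3R_0+2\eta\le10\varepsilon .$$

By (P1) and (3), we may take $E=10\varepsilon/\rho=\mu/8$.

*Sensitivity bounds $P$ in the whole plane.* By (9), $\operatorname{proj}_V(x_+-x_-)$ is within $6\eta$ of $(U_+-U_-)w$. Also $\|z_+-z_-\|=\tau\rho\|\mathbf 1\|_{Q'}\le1.46\,\tau\rho$. Therefore

$$\tau\|w\|_{Q'}\le1.46\,\Lambda\tau\rho+6\eta .$$

Now $\eta\le R_{a+1}\le\tau/1600$ and $\Lambda\ge0.95$, so

$$\|\Phi w\|\le\|w\|_Q\le1.04\,\|w\|_{Q'}\le2\Lambda\rho .$$

By (P3), we may take $B=2\Lambda$.

Lemma 2 gives $\frac12\le\frac14+8\Lambda\mathrm e^{-A}$. Hence $\Lambda\ge\mathrm e^A/32$. ∎

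## Appendix C: Proof of Theorem 2

Both algorithms use at most $2n\le K$ evaluations, and $n\ge K/3$. Let $x^\star=\operatorname{proj}_{S_F}z$ and $D=\|z-x^\star\|\le2$. The symbol $\Delta$ denotes the difference between two runs on the same game.

### A. Proof of part (i)

Here $h\le1/2$. For $k\ge1$ we have $g_k\in(F+\mathrm N_{\mathbb B})(x_k)$, so $\langle g_k,x_k-x^\star\rangle\ge0$.

*Accuracy.* We follow the Lyapunov argument of [6], [7]. Put $d_k=u_k-x_{k+1}$, $e_k=h(F(x_{k+1})-F(y_k))$ and

$$\mathcal V_k=\tfrac12k^2h\|g_k\|^2+k\langle g_k,x_k-z\rangle .$$

The definition of $u_k$ gives

$$\begin{aligned}
k(x_{k+1}-x_k)&=z-x_{k+1}-(k+1)d_k,\\
(k+1)(x_{k+1}-x_k)&=z-x_k-(k+1)d_k .
\end{aligned}$$

Substituting these identities into $k(k+1)\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\ge0$ yields

$$\mathcal V_{k+1}-\mathcal V_k\le\frac{(k+1)^2}{2h}\big(\|hg_{k+1}-d_k\|^2-\|\theta_khg_k-d_k\|^2\big).$$

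The two vectors on the right are $e_k$ and $x_{k+1}-y_k$, and $\|x_{k+1}-y_k\|\ge2\|e_k\|$. Summing from $\mathcal V_0=0$, we obtain

$$-\frac{D^2}{2h}\le\frac{n^2h}2\|g_n\|^2-nD\|g_n\|\le\mathcal V_n\le-\frac3{2h}\sum_{k<n}(k+1)^2\|e_k\|^2 .$$

It follows that $\operatorname{res}_F(x_n)\le\|g_n\|\le2D/(nh)\le\varepsilon$, and that $(k+1)\|e_k\|\le D$ for $k<n$.

*Selection.* Since $x_{k+1}+hg_{k+1}=u_k+e_k$, we have $\|x_{k+1}-x^\star\|\le\|u_k+e_k-x^\star\|$. Thus

$$(k+1)\|x_{k+1}-x^\star\|\le k\|x_k-x^\star\|+2D.$$

Hence $\|x_n-x^\star\|\le2D$ and $\|x_n-z\|\le3D$.

*Sensitivity.* Let $r_0=0$ and $r_k=h(g_k-F(x_k))$ for $k\ge1$. Then $x_{k+1}+r_{k+1}=u_k-hF(y_k)$ and $u_k=y_k+\theta_k(hF(x_k)+r_k)$. Firm nonexpansiveness of the projection, followed by Assumption 1, gives

$$\begin{aligned}
\|\Delta x_{k+1}\|^2+\|\Delta r_{k+1}\|^2&\le\|\Delta u_k-h\Delta F(y_k)\|^2\\
&\le\|\Delta u_k\|^2+2h\theta_k\|\Delta y_k\|\big(h\|\Delta x_k\|+\|\Delta r_k\|\big)+h^2\|\Delta y_k\|^2\\
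&\le\|\Delta u_k\|^2+\theta_k\|\Delta r_k\|^2+h^2\|\Delta x_k\|^2+3h^2\|\Delta y_k\|^2 .
\end{aligned}$$

Let $\mathcal E_k=\max\{\|\Delta x_k\|^2+\|\Delta r_k\|^2,\|\Delta z\|^2\}$. By convexity, $\|\Delta u_k\|^2+\theta_k\|\Delta r_k\|^2\le\mathcal E_k$. Moreover,

$$\|\Delta y_k\|\le\theta_k\big(\tfrac32\|\Delta x_k\|+\|\Delta r_k\|\big)+(1-\theta_k)\|\Delta z\|\le\big(\tfrac{13}4\mathcal E_k\big)^{1/2}.$$

Therefore $\mathcal E_{k+1}\le(1+11h^2)\mathcal E_k$, and $\Lambda\le\exp(11nh^2/2)\le\exp(264/(\varepsilon^2K))$. ∎

### B. Proof of part (ii)

Here $h\le1/4$, the map $F_z$ is 2-Lipschitz, and $d_k:=x_k-x_{k+1}\in h(F_z+\mathrm N_{\mathbb B})(y_k)$. Any two runs satisfy the identity

$$\|\Delta x_{k+1}\|^2=\|\Delta x_k\|^2-\|\Delta x_k-\Delta y_k\|^2+\|\Delta x_{k+1}-\Delta y_k\|^2-2\langle\Delta d_k,\Delta y_k\rangle .$$

*Accuracy and selection.* Let $x_\beta$ be the zero of $F_z+\mathrm N_{\mathbb B}$. The map $z\mapsto x_\beta$ is a resolvent, hence nonexpansive. Monotonicity gives $\langle z-x_\beta,x_\beta-x^\star\rangle\ge0$. So $\|x_\beta-z\|\le D$ and $\operatorname{res}_F(x_\beta)\le\beta D\le\varepsilon/2$.

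Apply the identity with the same reference in both runs and the second run stationary at $x_\beta$. Since $\|x_{k+1}-y_k\|\le\frac12\|x_k-y_k\|$ and $F_z$ is $\beta$-strongly monotone,

$$\begin{aligned}
\|x_{k+1}-x_\beta\|^2&\le\|x_k-x_\beta\|^2-\tfrac34\|x_k-y_k\|^2-2h\beta\|y_k-x_\beta\|^2\\
&\le(1-h\beta)\|x_k-x_\beta\|^2 .
\end{aligned}$$

Thus, for every $h\le1/4$,

$$\|\operatorname{proj}_{\mathbb B}(x_n)-x_\beta\|\le2\exp(-nh\beta/2). \tag{13}$$

For the chosen $h$, the right-hand side equals $\varepsilon/6$. Since $\operatorname{res}_F$ is 3-Lipschitz, the algorithm is $\varepsilon$-optimal.

*Sensitivity.* For two references, monotonicity gives

$$-2\langle\Delta d_k,\Delta y_k\rangle\le-2h\beta\langle\Delta y_k-\Delta z,\Delta y_k\rangle\le h\beta\big(\|\Delta z\|^2-\|\Delta y_k\|^2\big).$$

The reference cancels in $F_z(y_k)-F_z(x_k)$, so

$$\|\Delta x_{k+1}-\Delta y_k\|^2\le4h^2\big(\|\Delta x_k\|+\|\Delta y_k\|\big)^2\le\tfrac12\|\Delta x_k-\Delta y_k\|^2+32h^2\|\Delta x_k\|^2 .$$

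Insert both bounds into the identity, and use $\frac12\|\Delta x_k-\Delta y_k\|^2+h\beta\|\Delta y_k\|^2\ge\frac{h\beta}2\|\Delta x_k\|^2$. This gives

$$\|\Delta x_{k+1}\|^2\le\big(1+32h^2-\tfrac{h\beta}2\big)\|\Delta x_k\|^2+h\beta\|\Delta z\|^2 .$$

By induction, $\|\Delta x_k\|^2\le2(1+32h^2)^k\|\Delta z\|^2$. Hence $\Lambda\le\sqrt2\exp(16nh^2)\le\sqrt2\exp(3072\,\ell^2/(\varepsilon^2K))$. ∎
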